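\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Entropy Power Inequality for Random Optimal Transport Maps with Gaussian Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be the image of a Gaussian vector $X$ under a Brenier map selected by an independent random variable $U$. We prove that the entropy powers satisfy $N(Y)\geq N(Y|X)+N(Y|U)$ whenever $Y$ has finite differential entropy. Shannon's entropy power inequality (EPI) is the case of a randomly translated map. The inequality is intrinsic: if $Y$ has finite entropy on a $d$-dimensional submanifold, it holds with exponent $2/d$, in every codimension and with no curvature term. Both statements follow from one inequality between the three pairwise mutual informations. That inequality allows $U$ to depend on $X$, and it allows a non-Gaussian $X$ at the price of its divergence from Gaussianity. A second-moment form of it has Brendle's sharp logarithmic Sobolev inequality on submanifolds as its small-noise limit. The EPI can fail if the maps are monotone but are not gradients.
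\end{abstract}

\section{Introduction}
Sinkhorn distance \cite{cuturi} is the cost of optimal transport (OT) under a bound on mutual information. A transport map between continuous laws carries infinite information, so it has to be randomized to meet the bound. Bai, Wu and \"Ozg\"ur \cite{bai} add Gaussian noise before a Brenier map. Wang, Stavrou and Skoglund \cite{wang} add independent noise after it. Both obtain Talagrand-type inequalities, whose strength depends on how much entropy power survives when the noise is frozen. In \cite{wang} this amount is limited by the entropy power inequality (EPI) \cite{shannon,stam}, and the best randomization is left open.

Both constructions are random Brenier maps, $Y=\nabla\varphi_U(X)$ with every $\varphi_u$ convex. This suggests asking whether EPI needs addition at all, or whether it is a property of optimal transport itself. We show that it is the latter when the input $X$ is Gaussian. Since any law is a Brenier image of a Gaussian, this setting already contains the classical EPI for arbitrary summands.

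Our first result (Theorem \ref{th:epi}) is that, for Gaussian $X$ and independent $U$,
\begin{equation}\label{eq:intro}
e^{-\frac2d I(X;Y)}+e^{-\frac2d I(U;Y)}\leq 1,
\end{equation}
where $d$ is the dimension of the law of $Y$. The ambient dimension does not appear, and nothing is assumed of $\varphi_u$ beyond convexity. This gives an EPI for the maximizer of a linear Gaussian field plus an arbitrary independent random function on a submanifold (Corollary \ref{cor:manifold}). It also gives one for convex penalized denoisers, with $d$ equal to their degrees of freedom (Corollary \ref{cor:prox}).

We deduce \eqref{eq:intro} from an inequality that needs no independence (Theorem \ref{th:angles}). For Gaussian $X$ it is sharp, and for sums it becomes the entropic form of the sharp Young inequality. Its core is a bound on conditional means (Theorem \ref{th:means}), whose small-noise limit is the logarithmic Sobolev inequality of Brendle \cite{brendle}. For non-Gaussian $X$ our bound has a correction term, and we do not know whether it can be removed.

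The closest earlier arguments are the transport proofs of Young's inequality by Barthe \cite{barthe} and of EPI by Rioul \cite{rioul}; see also \cite{cfp}. There, transport is a tool for proving a statement about sums. The dependent EPIs of Aras and Courtade \cite{aras} also concern linear maps. Outside that setting, there are local nonlinear Brascamp--Lieb inequalities \cite{bbbcf}, EPIs on compact groups \cite{groups}, and discrete bounds for coordinatewise injective functions \cite{injective}. To our knowledge, \eqref{eq:intro} is new even when $Y$ has a density in the ambient space.

Three ideas in the proof are borrowed. The first is the concavity of entropy along generalized geodesics \cite{mccann97,ags}. The second is to compare a law on a submanifold with a law on the ambient space, as in \cite{brendle} and in the transport proof \cite{be}. The third is to decompose a measure by a Gaussian observation \cite{eldan,eam}. The new step is to decompose each fiber of the transport map and average many independent decompositions. This cancels the ambient dimension exactly, with no regularity theory.

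\section{Notations}
Logarithms are natural. We write $h$, $I$ and $D(\cdot\|\cdot)$ for differential entropy, mutual information and KL-divergence. On $\R^n$, the entropy powers are
\[
N(X)=\tfrac{1}{2\pi e}e^{\frac2n h(X)},\qquad N(X|U)=N(X)e^{-\frac2n I(X;U)},
\]
with $e^{-\infty}=0$. We also write $N(P)$ for a law $P$. If $Y$ has a density with respect to the volume of a $d$-dimensional submanifold $\Sigma$, then $h_\Sigma$ and $N_\Sigma$ are defined from that density, with $d$ in place of $n$.

The standard Gaussian law is $\gamma$. If $X$ has a finite nonsingular covariance, $\Delta(X)$ is the KL-divergence of $P_X$ from the Gaussian law with the same mean and covariance. $\Hm^i$ is $i$-dimensional Hausdorff measure. For convex $\varphi$, $\partial\varphi$ is the subdifferential and $D^2\varphi$ is the Hessian, which exists almost everywhere in the domain. Auxiliary random variables take values in Polish spaces.

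\section{Known Results on OT}
\begin{definition}[Optimal Law]
A set $S\subset\R^n\times\R^n$ is cyclically monotone if $\sum_{i=1}^k\langle x_i,y_i-y_{i+1}\rangle\geq0$ for all $(x_1,y_1),\dots,(x_k,y_k)\in S$, where $y_{k+1}=y_1$. We call a joint law \emph{optimal} if its support is cyclically monotone.
\end{definition}
Under finite second moments, this is optimality for the quadratic cost. Every cyclically monotone set lies in the graph of $\partial\varphi$ for some proper, lower semicontinuous, convex $\varphi$ \cite[Theorem 24.8]{rockafellar}.

\begin{theorem}[Brenier, McCann \cite{brenier,mccann95}]\label{th:brenier}
Let $P,Q$ be probability measures on $\R^n$, where $P$ has a density. They have exactly one optimal coupling, and it is the law of $(X,\nabla\varphi(X))$ for $X\sim P$ and a convex $\varphi$. Moreover, any weak limit of optimal laws is optimal.
\end{theorem}

The squared Sinkhorn distance $\mathcal W_2^2(P_X,P_Y;R)$ is the infimum of $\E\|X-Y\|^2$ over couplings with $I(X;Y)\leq R$. For $dP_X=e^{-V}dx$ with $D^2V\geq\lambda I_n$, $\lambda>0$, the bound of \cite{wang} is
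\begin{align}
\tfrac\lambda2\mathcal W_2^2(P_X,P_Y;R)\leq{}&\E V(Y)-\E V(X)+n\nonumber\\
&-nC\,e^{\frac1n(h(Y)-h(X))}.\label{eq:wss}
\end{align}
It comes from a coupling $Y=\nabla\varphi(X)+U$, where $U$ is centered and independent of $X$, and $I(X;Y)\leq R$. The numerical term is
\begin{equation}\label{eq:C}
C=\sqrt{N(Y|U)/N(Y)}.
\end{equation}
EPI gives $C\leq\sqrt{1-e^{-2R/n}}$. For $P_X=\gamma$, the bound \eqref{eq:wss} holds with this largest value \cite{bai}.

\section{Random Transport Maps and Dimension}
An additive coupling requires a deconvolution of $P_Y$, and a nontrivial one need not exist. We keep only one feature of that coupling: it becomes optimal once the noise is known.

\begin{definition}[Conditional Optimality]
Let $X,Y$ be random vectors in $\R^n$. The pair $(X,Y)$ is \emph{optimal given} $U$ if $P_{XY|U=u}$ is optimal for almost every $u$.
\end{definition}
This holds if $Y=\nabla\varphi_U(X)$ with every $\varphi_u$ convex. It also holds if
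\begin{equation}\label{eq:argmax}
Y\in\arg\max_{y\in\Sigma}\{\langle X,y\rangle+F(U,y)\}
\end{equation}
for any set $\Sigma\subset\R^n$ and any real function $F$. Indeed, when the maximality inequalities are summed around a cycle, the terms with $F$ cancel.

Such a $Y$ often has no density in $\R^n$, so we need a notion of dimension.

\begin{definition}[Dimension]\label{def:dim}
We write $\dim Y\geq d$ if $P_Y=\rho_0+\dots+\rho_n$, where each $\rho_i$ is a nonnegative measure vanishing on $\Hm^i$-null sets, and $\sum_i i\,\rho_i(\R^n)\geq d$.
\end{definition}
If $Y$ has a density on a $d$-dimensional $C^1$ submanifold, then $\dim Y\geq d$. In general $d$ need not be an integer.

\section{Main Results}
We begin with the general inequality. It assigns an angle in $[0,\pi/2]$ to each pair of variables.

\begin{theorem}[Three-Angle Inequality]\label{th:angles}
Let $(X,Y)$ be optimal given $U$, and let $\dim Y\geq d>0$. Assume that $X$ has a finite nonsingular covariance and that $\Delta=\Delta(X)<\infty$. Define $\alpha,\beta,\omega\in[0,\pi/2]$ by
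\begin{gather*}
\sin\alpha=e^{-\frac1d(I(X;Y)+\Delta)},\qquad \sin\beta=e^{-\frac1d I(U;Y)},\\
\sin\omega=e^{-\frac1d(I(X;U)+\Delta)}.
\end{gather*}
Then
\begin{equation}\label{eq:angles}
\alpha+\beta+\omega\leq\pi .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:angles}.
\end{proof}

The independent Gaussian case is the announced EPI.

\begin{theorem}[EPI for Random Transport Maps]\label{th:epi}
Let $X$ be a nondegenerate Gaussian vector in $\R^n$, independent of $U$. Let $(X,Y)$ be optimal given $U$, and let $\dim Y\geq d>0$. Then \eqref{eq:intro} holds. In particular, if $h(Y)$ is finite,
\begin{equation}\label{eq:epi}
N(Y)\geq N(Y|X)+N(Y|U).
\end{equation}
\end{theorem}
\begin{proof}
Here $\Delta=0$ and $\omega=\pi/2$. Thus $\alpha+\beta\leq\pi/2$, which gives $\sin^2\alpha+\sin^2\beta\leq1$. For \eqref{eq:epi}, take $d=n$ and multiply by $N(Y)$.
\end{proof}

\begin{remark}[On sums]\label{rm:sums}
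Let $X_1,X_2$ have a joint density. By Theorem \ref{th:brenier}, write $X_1=\nabla\psi(X)$ with $X\sim\gamma$ and $\nabla\psi$ almost everywhere invertible. Take $U=X_2$ and $\varphi_u(x)=\psi(x)+\langle u,x\rangle$, so that $Y=X_1+X_2$. For independent summands, \eqref{eq:epi} reads $N(X_1+X_2)\geq N(X_2)+N(X_1)$. For dependent summands, \eqref{eq:angles} shows that Gaussians minimize every positive combination of the three mutual informations. This is the entropic form \cite{cce} of the sharp Young inequality \cite{beckner,bl}.
\end{remark}

\begin{remark}[On sharpness]\label{rm:sharp}
For $d=n$ and Gaussian $X$, equality in \eqref{eq:angles} is attained for \emph{every} $P_Y$ with a density. Let $\alpha,\beta,\omega\in(0,\pi/2]$ have sum $\pi$. Let $X,U\sim\gamma$ be jointly Gaussian with cross-covariance $-\cos\omega\,I_n$, and put
\[
S=(X\sin\beta+U\sin\alpha)/\sin\omega .
\]
By the law of cosines, $S\sim\gamma$. Its conditional covariances given $X$ and given $U$ are $\sin^2\!\alpha\,I_n$ and $\sin^2\!\beta\,I_n$. Let $Y=\nabla\psi(S)$, where $\nabla\psi$ is the Brenier map from $\gamma$ to $P_Y$. Then $(X,Y)$ is optimal given $U$, and the three angles are the prescribed ones. The same construction on the first $d$ coordinates gives equality for each positive integer $d<n$.
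\end{remark}

Theorem \ref{th:epi} and Remark \ref{rm:sharp} with $\omega=\pi/2$ determine the best numerical term for a Gaussian source, once all random Brenier maps are admitted.

\begin{corollary}
Let $X\sim\gamma$, let $P_Y$ have finite entropy, and let $0<R<\infty$. Among all representations $Y=\nabla\varphi_U(X)$ with convex $\varphi_u$, with $U$ independent of $X$ and with $I(X;Y)\leq R$, the maximum of \eqref{eq:C} is $\sqrt{1-e^{-2R/n}}$.
\end{corollary}
The maximizer in Remark \ref{rm:sharp} is the coupling of \cite{bai}. What is new is that no other randomization does better. We do not compute the maximum over additive noise alone, which is the problem as posed in \cite{wang}.

The next two corollaries use the intrinsic dimension.

\begin{corollary}[EPI on Submanifolds]\label{cor:manifold}
Let $\Sigma\subset\R^n$ be a $C^1$ submanifold of dimension $d\geq1$. Let $X$ be nondegenerate Gaussian and independent of $U$. If $Y$ satisfies \eqref{eq:argmax} and $h_\Sigma(Y)$ is finite, then
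\[
N_\Sigma(Y)\geq N_\Sigma(Y|X)+N_\Sigma(Y|U).
\]
\end{corollary}
\begin{proof}
Multiply \eqref{eq:intro} by $N_\Sigma(Y)$.
\end{proof}
For example, with $F(u,y)=\langle u,y\rangle-\|y\|^2/2$, the point $Y$ is the nearest point of $\Sigma$ to $U+X$.

\begin{corollary}[Penalized Denoising]\label{cor:prox}
Let $v$ be proper, lower semicontinuous and convex, and let $T(z)=\arg\min_y\{\frac12\|z-y\|^2+v(y)\}$. Let $X\sim\gamma$ be independent of the signal $U\in\R^n$, and let $Y=T(U+X)$. Then \eqref{eq:intro} holds whenever $0<d\leq\E\rank DT(U+X)$. In particular, it holds for the degrees of freedom $d=\E\,\nabla\!\cdot T(U+X)$ of Stein's risk estimate \cite{stein}, if this number is positive.
\end{corollary}
\begin{proof}
$Y$ has the form \eqref{eq:argmax}. The map $T$ is $1$-Lipschitz, so $\nabla\cdot T\leq\rank DT$. Let $\rho_i$ be the law of $Y$ restricted to the event $\rank DT(U+X)=i$. We check that $\rho_i(B)=0$ for an $\Hm^i$-null Borel set $B$, $i\geq1$. Where $DT$ has rank $i$, it is injective on some $i$-dimensional coordinate subspace $L$. By the area formula, the points of $T^{-1}(B)$ at which $DT$ is injective on $L$ form a null set in each translate of $L$. By Fubini's theorem, they form a null set in $\R^n$. Since $U+X$ has a density, $\rho_i(B)=0$, and Theorem \ref{th:epi} applies.
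\end{proof}

Theorem \ref{th:angles} rests on the following statement about estimating $X$. It limits how much can be lost by not knowing which map was used.

\begin{theorem}[Conditional Means]\label{th:means}
Under the assumptions of Theorem \ref{th:angles}, suppose also that $\E X=0$ and $\Cov X=I_n$. Put $c=\max\{0,-\cos(\beta+\omega)\}$. Then
\begin{equation}\label{eq:means}
\E\big\|\E[X|Y]\big\|^2\geq c^2\,\E\big\|\E[X|Y,U]\big\|^2 .
\end{equation}
If $X\sim\gamma$ is independent of $U$, then $c^2=e^{-2I(U;Y)/d}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:means}.
\end{proof}

For small Gaussian noise, the classical EPI turns into the Euclidean logarithmic Sobolev inequality \cite{stam}. The same limit of Theorem \ref{th:means} recovers the following known result, in its scale-invariant form.

\begin{corollary}[Brendle \cite{brendle}]\label{cor:brendle}
Let $\Sigma\subset\R^n$ be a smooth compact submanifold without boundary, of dimension $d\geq1$ and with mean curvature vector $H$. If $U$ has a smooth positive density $f$ on $\Sigma$, then
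\[
N_\Sigma(U)\int_\Sigma f\big(\|\nabla\log f\|^2+\|H\|^2\big)\geq d .
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:brendle}.
\end{proof}

\section{Examples and Discussion}
Inequality \eqref{eq:epi} already has content for linear maps. Let $A$ be a random symmetric positive definite matrix and $B$ a random vector, with $(A,B)$ independent of $X\sim\gamma$. If $h(AX+B)$ and $\E\log\det A$ are finite, then
\[
N(AX+B)\geq e^{\frac2n\E\log\det A}+N(AX+B|X).
\]
Conditioning on $A$ and applying Shannon's EPI gives only $N(B|A)$ as the last term. That term vanishes when $B$ is a function of $A$.

Cyclical monotonicity cannot be weakened to monotonicity. Let $X,U\sim\gamma$ be independent in $\R^3$, and let
\[
Y=X+U+\epsilon\,X\times U .
\]
For fixed $U=u$, the map $x\mapsto y$ satisfies $\langle x-x',y-y'\rangle=\|x-x'\|^2$ and has Jacobian determinant $1+\epsilon^2\|u\|^2$. The same is true with $X$ and $U$ exchanged. Hence
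\[
N(Y|X)+N(Y|U)=2+4\epsilon^2+O(\epsilon^4).
\]
But $N(Y)\leq\E\|Y\|^2/3=2+2\epsilon^2$, so \eqref{eq:epi} fails for small $\epsilon\neq0$.

The main question left open is whether $\Delta$ can be dropped from Theorem \ref{th:angles}. It can for $n=1$, because an increasing change of variable makes $X$ Gaussian and preserves optimality. It can also for sums, by Remark \ref{rm:sums}. A related question is whether \eqref{eq:intro} holds for the geodesic midpoint $Y$ of two independent points $X,U$ on a $d$-dimensional Riemannian manifold. Our results do not cover that case.

\appendices
\section{Proof of Theorem \ref{th:means}}\label{app:means}
Put $a=\sin\omega$ and $b=\sin\beta$. We may assume $c>0$. Then $a,b>0$, both $I(X;U)$ and $I(U;Y)$ are finite, and
\[
c=ab-\sqrt{(1-a^2)(1-b^2)} .
\]
By Theorem \ref{th:brenier}, there is $G\sim\gamma$ such that $P_{GY}$ is optimal. Take $G$ conditionally independent of $(X,U)$ given $Y$. Almost every $P_{GY|U=u}$ is concentrated on the support of $P_{GY}$, so $(G,Y)$ is also optimal given $U$. Since $h(X)=h(\gamma)-\Delta$ and $I(G;U)\leq I(Y;U)$,
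\begin{equation}\label{eq:ab}
\sqrt{N(X|U)}=a^{d/n},\qquad \sqrt{N(G|U)}\geq b^{d/n}.
\end{equation}
In particular, for almost every $u$, the laws $P_{X|U=u}$ and $P_{G|U=u}$ have finite entropy and finite second moment. Set
\begin{gather*}
m_1=\E[X|Y,U],\qquad m_2=\E[G|Y,U]=\E[G|Y],\\
\sigma_i^2=\E\|m_i\|^2,\qquad r_i^2=n-\sigma_i^2 .
\end{gather*}
Thus $r_1^2=\E\|X-m_1\|^2$ and $r_2^2=\E\|G-m_2\|^2$.

Fix $t>0$. Apply Lemma \ref{lem:fiber} conditionally on $U=u$ to the pairs $(X,Y)$ and $(G,Y)$, with $(s_1,s_2)=(a,b)$. Let $k_1(u),k_2(u)$ be the mean ranks that appear there. Lemma \ref{lem:tangent} gives $\E k_i(U)\leq n-d$. By Jensen's inequality, \eqref{eq:ab} and $a\leq1$,
\[
\int a^{k_1(u)/n}\sqrt{N(P_{X|U=u})}\,dP_U(u)\geq a^{\frac{n-d}{n}}a^{\frac dn}=a .
\]
The corresponding integral for $G$ is at least $b$. Now average \eqref{eq:fiber} over $u$, using the Cauchy--Schwarz inequality on the left and Minkowski's inequality on the last term. This gives
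\[
n(a+tb)^2\leq\E\|m_1+tm_2\|^2+(ar_1+tbr_2)^2 .
\]
Expanding the squares,
\[
\E\langle m_1,m_2\rangle\geq ab(n-r_1r_2)-\frac{(1-a^2)\sigma_1^2}{2t}-\frac{t(1-b^2)\sigma_2^2}{2}.
\]
Let $\sigma^2=\E\|\E[X|Y]\|^2$. Since $m_2$ is a function of $Y$, the left side is at most $\sigma\sigma_2$. Taking the supremum over $t$,
\begin{equation}\label{eq:last}
\sigma\sigma_2\geq ab(n-r_1r_2)-\sqrt{(1-a^2)(1-b^2)}\,\sigma_1\sigma_2 .
\end{equation}
If $\sigma_2=0$, then \eqref{eq:last} forces $r_1r_2\geq n$. In that case $\sigma_1=0$ and \eqref{eq:means} is trivial. Otherwise, use $r_1r_2+\sigma_1\sigma_2\leq n$, which is the Cauchy--Schwarz inequality in $\R^2$. Then \eqref{eq:last} gives $\sigma\geq c\,\sigma_1$, which is \eqref{eq:means}. \hfill$\square$

\section{Proof of Theorem \ref{th:angles}}\label{app:angles}
Replace $(X,Y)$ by $(A^{-1}(X-\E X),AY)$, where $A=(\Cov X)^{1/2}$. This preserves the hypotheses and the three angles, so we may assume $\E X=0$ and $\Cov X=I_n$. If $\beta+\omega\leq\pi/2$, there is nothing to prove. Otherwise $c=-\cos(\beta+\omega)>0$ and $I(U;Y)<\infty$.

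Let $\Pi(y)$ be the projections of Lemma \ref{lem:tangent}. Put $m(y)=\E[X|Y=y]$, and keep $m_1,\sigma,\sigma_1$ from Appendix \ref{app:means}. Since $\Pi(Y)X=\Pi(Y)m_1$ almost surely,
\begin{equation}\label{eq:tangential}
\E\|\Pi(Y)(X-m(Y))\|^2\leq\E\|m_1-m(Y)\|^2=\sigma_1^2-\sigma^2 .
\end{equation}
Fix $0<\theta<c^2$. Let $q_y$ be the Gaussian law with mean $m(y)$ and covariance $I_n-\theta\,\Pi(y)$. Then
\begin{align*}
2\log\frac{dq_y}{d\gamma}(x)={}&-\rank\Pi(y)\,\log(1-\theta)\\
&+\|x\|^2-\|x-m(y)\|^2\\
&-\tfrac{\theta}{1-\theta}\|\Pi(y)(x-m(y))\|^2 .
\end{align*}
We have $I(X;Y)+\Delta=\E\,D(P_{X|Y}\|\gamma)$ and $D(P_{X|Y}\|q_Y)\geq0$. Together with \eqref{eq:tangential} and $\E\rank\Pi(Y)\geq d$, this gives
\begin{align*}
2(I(X;Y)+\Delta)&\geq 2\,\E\log\frac{dq_Y}{d\gamma}(X)\\
&\geq-d\log(1-\theta)+\frac{\sigma^2-\theta\sigma_1^2}{1-\theta}.
\end{align*}
The last fraction is nonnegative by Theorem \ref{th:means}. Letting $\theta\uparrow c^2$ gives $\sin^2\alpha\leq1-c^2=\sin^2(\pi-\beta-\omega)$. Both $\alpha$ and $\pi-\beta-\omega$ lie in $[0,\pi/2]$, so \eqref{eq:angles} follows. \hfill$\square$

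\section{Proof of Corollary \ref{cor:brendle}}\label{app:brendle}
Let $X\sim\gamma$ be independent of $U$. For $0<t\leq1$, let $Y$ be the almost surely unique nearest point of $\Sigma$ to $U+\sqrt t X$. Then $Y$ has the form \eqref{eq:argmax}, and $\|Y-U\|\leq2\sqrt t\|X\|$. Let $\tau_y$ be the orthogonal projection onto the tangent space at $y$. We estimate the three quantities in \eqref{eq:means} as $t\to0$.

First, $\sqrt t\,\tau_YX=\tau_Y(Y-U)$ is a function of $(Y,U)$. Hence
\[
\E\|\E[X|Y,U]\|^2\geq\E\|\tau_YX\|^2\to\E\|\tau_UX\|^2=d .
\]

Second, the map $(y,z)\mapsto y+z$ on the normal bundle has Jacobian at most $(1+K\|z\|)^d$, with $K$ depending on $\Sigma$. Integrating the Gaussian density over each normal space shows that $Y$ has a conditional density satisfying
\[
p(y|u)\leq(2\pi t)^{-\frac d2}e^{-\frac{\|\tau_y(y-u)\|^2}{2t}}\big(1+K'(\|y-u\|+\sqrt t)\big).
\]
So $\dim Y\geq d$, and
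\[
I(U;Y)\leq\E\log\frac{p(Y|U)}{f(Y)}\leq h_\Sigma(U)-\frac d2\log(2\pi et)+o(1).
\]

Third, for small $\xi\in\R^n$, the projection of $u+\xi$ onto $\Sigma$ is a diffeomorphism in $u$ that depends smoothly on $\xi$. Its first-order part is the vector field $\tau_u\xi$, whose divergence is $\langle H,\xi\rangle$. Put $g=\nabla\log f+H$. Given $X=x$ with $\|x\|\leq t^{-1/4}$, the density of $Y$ is therefore
\[
f(y)\big(1-\sqrt t\,\langle g(y),x\rangle+O(t\|x\|^2)\big),
\]
uniformly in $x$ and $y$. Let $E$ be the event $\|X\|\leq t^{-1/4}$. Bayes' formula gives $\E[X|Y=y,E]=-\sqrt t\,g(y)+O(t)$. Also $\E[\|X\|^2\mathbf 1_{E^c}]=o(t)$. Thus
\[
\E\|\E[X|Y]\|^2\leq\E\|\E[X|Y,\mathbf 1_E]\|^2\leq t\int_\Sigma f\|g\|^2+o(t).
\]
Insert the three estimates into \eqref{eq:means} and divide by $t$. In the limit, $\int_\Sigma f\|g\|^2\geq d/N_\Sigma(U)$. Since $\nabla\log f$ is tangent and $H$ is normal, this is the claim. \hfill$\square$

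\section{Useful Theorems and Lemmas}\label{app:lemmas}
Besides Theorem \ref{th:brenier}, we use two classical facts.

\begin{theorem}[Change of Variables]\label{th:jacobian}
\cite[Theorem 4.4]{mccann97}, \cite[Lemma 5.5.3]{ags}.
Let $Y$ have density $q$ and lie almost surely in the domain of a convex function $v$. Then $\nabla v(Y)$ has a density $p$ if and only if $\det D^2v(Y)>0$ almost surely. In that case $p(\nabla v(Y))\det D^2v(Y)=q(Y)$ almost surely.
\end{theorem}

\begin{theorem}[Singular Sets]\label{th:singular}
\cite{ak,aac}.
If $v:\R^n\to\R$ is convex and $1\leq k\leq n$, then $\{y:\dim\partial v(y)\geq k\}$ has $\sigma$-finite $\Hm^{n-k}$ measure.
\end{theorem}

The first lemma is a consequence of the concavity of entropy along generalized geodesics \cite{ags}. We include a proof because the common marginal may be singular and has no moment assumption.

\begin{lemma}\label{lem:bm}
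Let $\pi_1,\dots,\pi_L$ be optimal laws with the same second marginal $Q$. Assume that their first marginals $P_i$ have finite entropy and finite second moment. For $(X_i,Y)\sim\pi_i$, put $m_i(Y)=\E[X_i|Y]$ and $r_i^2=\E\|X_i-m_i(Y)\|^2$. Then, for $t_i>0$,
\begin{equation}\label{eq:bm}
\begin{aligned}
n\Big(\sum_it_i\sqrt{N(P_i)}\Big)^2\leq{}&\E\Big\|\sum_it_im_i(Y)\Big\|^2\\
&+\Big(\sum_it_ir_i\Big)^2 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $s=\sum_it_i\sqrt{N(P_i)}$. We construct $(X_1,\dots,X_L,Y)$ with $(X_i,Y)\sim\pi_i$ and
\begin{equation}\label{eq:coupling}
\E\Big\|\sum_it_iX_i\Big\|^2\geq ns^2 .
\end{equation}
This suffices. Indeed, $\sum_it_i(X_i-m_i(Y))$ is orthogonal to square-integrable functions of $Y$, and its $L^2$ norm is at most $\sum_it_ir_i$.

Suppose first that $Q$ has a bounded density with bounded support. By Theorem \ref{th:brenier}, we may take $X_i=\nabla v_i(Y)$ with $v_i$ convex. Theorem \ref{th:jacobian} gives
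\[
h(X_i)=h(Y)+\E\log\det D^2v_i(Y).
\]
Let $\lambda_i=t_i\sqrt{N(P_i)}/s$, so that $\sum_i\lambda_i=1$. By concavity of $\log\det$,
\[
\log\det\sum_it_iD^2v_i\geq\sum_i\lambda_i\log\det\Big(\frac{t_i}{\lambda_i}D^2v_i\Big).
\]
Applying Theorem \ref{th:jacobian} to $\sum_it_iv_i$ now yields
\[
h\Big(\sum_it_iX_i\Big)\geq\sum_i\lambda_i\Big(h(X_i)+n\log\frac{t_i}{\lambda_i}\Big)=\frac n2\log(2\pi es^2).
\]
Since Gaussians maximize entropy for a given second moment, \eqref{eq:coupling} follows.

In general, approximate $Q$ weakly by measures of this kind, keeping each $P_i$ fixed. The joint laws just constructed are tight. In any weak limit, $(X_i,Y)$ is an optimal coupling of $P_i$ and $Q$. By the uniqueness in Theorem \ref{th:brenier}, its law is $\pi_i$. The variables $\|\sum_it_iX_i\|^2$ are uniformly integrable because the $P_i$ are fixed, so \eqref{eq:coupling} passes to the limit.
\end{proof}

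The next lemma reduces the spread of $X$ given $Y$, without changing the law of $Y$. Its cost depends only on the dimension of that spread.

\begin{lemma}\label{lem:split}
Let $\E\|X\|^2<\infty$, and put $k=\E\rank\Cov(X|Y)$ and $r^2=\E\|X-\E[X|Y]\|^2$. For every $s\in(0,1]$, there is a random variable $W$, independent of $Y$, such that
\[
I(X;W)\leq k\log\tfrac1s,\qquad \E\|X-\E[X|Y,W]\|^2\leq s^2r^2 .
\]
\end{lemma}
\begin{proof}
If $r=0$, take $W$ constant. Otherwise put $\eta=k(s^{-2}-1)/r^2$ and $O=\sqrt\eta\,X+Z$, with $Z\sim\gamma$ independent of $(X,Y)$. Let $\lambda_j(Y)$ be the nonzero eigenvalues of $\Cov(X|Y)$. The measure $\E\sum_j\delta_{\lambda_j(Y)}$ has mass $k$ and first moment $r^2$. The Gaussian entropy bound, the best linear estimator and Jensen's inequality give
\begin{gather*}
I(X;O|Y)\leq\tfrac12\E\sum_j\log(1+\eta\lambda_j)\leq k\log\tfrac1s,\\
\E\|X-\E[X|Y,O]\|^2\leq\E\sum_j\frac{\lambda_j}{1+\eta\lambda_j}\leq s^2r^2 .
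\end{gather*}
Now realize the same joint law in another order. Draw $Y$ and an independent uniform $W\in[0,1]$. Set $O=\chi(Y,W)$, where $\chi$ is a Borel function representing the kernel $P_{O|Y}$. Finally draw $X$ from $P_{X|Y,O}$. Then $\E[X|Y,W]=\E[X|Y,O]$, and
\[
I(X;W)\leq I(X,Y;W)=I(X;W|Y)=I(X;O|Y).\qedhere
\]
\end{proof}

Averaging many such decompositions strengthens Lemma \ref{lem:bm} when the fibers have low dimension.

\begin{lemma}\label{lem:fiber}
In Lemma \ref{lem:bm}, let $L=2$ and $k_i=\E\rank\Cov(X_i|Y)$. For all $s_1,s_2\in(0,1]$ and $t>0$,
\begin{align}
&n\Big(s_1^{k_1/n}\sqrt{N(P_1)}+t\,s_2^{k_2/n}\sqrt{N(P_2)}\Big)^2\nonumber\\
&\quad\leq\E\|m_1(Y)+t\,m_2(Y)\|^2+(s_1r_1+t\,s_2r_2)^2 .\label{eq:fiber}
\end{align}
\end{lemma}
\begin{proof}
Let $W_i$ be given by Lemma \ref{lem:split} for $(X_i,Y)$ and $s_i$. Let $\pi_{i,w}$ be the law of $(X_i,Y)$ given $W_i=w$, and let $P_{i,w}$ be its first marginal. For almost every $w$, the law $\pi_{i,w}$ has second marginal $Q$. It is concentrated on the support of $\pi_i$, so it is optimal. Also, $P_{i,w}$ has finite entropy and finite second moment. Define $m_{i,w}$ and $r_{i,w}$ from $\pi_{i,w}$ as in Lemma \ref{lem:bm}.

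Write $\E_w$ for the average over $w\sim P_{W_i}$. By Lemma \ref{lem:split} and Jensen's inequality,
\[
\E_w\sqrt{N(P_{i,w})}\geq s_i^{k_i/n}\sqrt{N(P_i)},\qquad \E_w\,r_{i,w}\leq s_ir_i .
\]
Because $W_i$ is independent of $Y$, we also have $\E_w\,m_{i,w}=m_i$ in $L^2(Q;\R^n)$. The three random quantities are square integrable, since $\E\|X_i\|^2<\infty$.

For each $i$, draw $w_{i1},\dots,w_{i\ell}$ independently from $P_{W_i}$. Apply \eqref{eq:bm} to the $2\ell$ laws $\pi_{i,w_{ij}}$, with weights $1/\ell$ for $i=1$ and $t/\ell$ for $i=2$. As $\ell\to\infty$, the empirical averages of $\sqrt{N(P_{i,w})}$, $r_{i,w}$ and $m_{i,w}$ converge to their means in mean square. They therefore converge almost surely along a subsequence, and the limit gives \eqref{eq:fiber}.
\end{proof}

The last lemma shows that all the maps share the same tangent directions at a given output. It is the only place where Definition \ref{def:dim} is used.

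\begin{lemma}\label{lem:tangent}
Let $(X,Y)$ be optimal given $U$, with $\E\|X\|^2<\infty$, $I(U;Y)<\infty$ and $\dim Y\geq d$. There is a measurable family of orthogonal projections $\Pi(y)$ such that $\E\rank\Pi(Y)\geq d$ and
\[
\Pi(Y)\big(X-\E[X|Y,U]\big)=0\quad\text{almost surely}.
\]
In particular, $\E\rank\Cov(X|Y,U)\leq n-d$.
\end{lemma}
\begin{proof}
Let $f(y,u)$ be the density of $P_{YU}$ with respect to $P_Y\otimes P_U$. Put $K(y,u)=\Cov(X|Y=y,U=u)$, and
\[
\Gamma(y)=\int f(y,u)K(y,u)\,dP_U(u)=\E[K(Y,U)|Y=y].
\]
Let $\Pi(y)$ project onto the kernel of $\Gamma(y)$. Then
\[
\E\|\Pi(Y)(X-\E[X|Y,U])\|^2=\E\tr\big(\Pi(Y)\Gamma(Y)\big)=0 .
\]
It remains to show that $\E\rank\Gamma(Y)\leq n-d$.

Draw $u_1,u_2,\dots$ independently from $P_U$. By the strong law of large numbers and Fubini's theorem, we can fix a realization for which every $P_{XY|U=u_l}$ is optimal and the following hold for $P_Y$-almost every $y$:
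\begin{itemize}
\item[(i)] $\frac1L\sum_{l\leq L}f(y,u_l)K(y,u_l)\to\Gamma(y)$ as $L\to\infty$.
\item[(ii)] If $f(y,u_l)>0$, then $P_{X|Y=y,U=u_l}$ is concentrated on $S_l(y)=\{x:y\in\partial\varphi_l(x)\}$.
\end{itemize}
Here $\varphi_l$ is a proper, lower semicontinuous, convex function whose subdifferential contains the support of $P_{XY|U=u_l}$.

For each integer $j$ such that the ball $B_j=\{\|x\|\leq j\}$ meets the domain of $\varphi_l$, define
\[
v_{l,j}(y)=\sup_{x\in B_j}\{\langle x,y\rangle-\varphi_l(x)\}.
\]
This is a finite convex function. Every $x\in S_l(y)\cap B_j$ attains the supremum, so $S_l(y)\cap B_j\subset\partial v_{l,j}(y)$.

Suppose that $y$ satisfies (i) and (ii), and that $\rank\Gamma(y)\geq k\geq1$. By (i) and the lower semicontinuity of rank, there is a finite set $A$ of indices with $f(y,u_l)>0$ such that $\sum_{l\in A}K(y,u_l)$ has rank at least $k$. By (ii), the Minkowski sum $\sum_{l\in A}S_l(y)$ has affine dimension at least $k$. The same is true of $\sum_{l\in A}(S_l(y)\cap B_j)$ for large $j$. Hence
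\[
\dim\partial\Big(\sum_{l\in A}v_{l,j}\Big)(y)\geq k .
\]
There are only countably many pairs $(A,j)$. By Theorem \ref{th:singular}, the set $\{\rank\Gamma\geq k\}$ is therefore contained, up to a $P_Y$-null set, in a set of $\sigma$-finite $\Hm^{n-k}$ measure.

For $1\leq i\leq n$, take $k=n-i+1$. A set of $\sigma$-finite $\Hm^{i-1}$ measure is $\Hm^i$-null, so $\rank\Gamma\leq n-i$ holds $\rho_i$-almost everywhere. This bound is trivial for $i=0$. Summing over $i$ gives $\E\rank\Gamma(Y)\leq n-d$.
\end{proof}

\end{document}
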